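\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\bS}{\mathbb{S}}

\begin{document}
\title{Covariance-Intersection-based Distributed Kalman Filtering:
Exact Stability Conditions for Individual Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when one node of the covariance-intersection (CI)-based distributed Kalman filter is stable while other nodes may diverge. We assume bounded parameters, uniformly positive definite noise covariances, self-loops, and edge weights bounded away from zero. Connectivity and invertible dynamics are not assumed. For general time-varying systems, two necessary and sufficient conditions are proved, both uniform in the initial moment and valid for the true mean-square error as well as the computed covariance. The first characterizes a bound reached in a fixed time from every initial condition. The second characterizes an exponential bound independent of the initial conditions of the other nodes, and gives its exact rate. This condition depends on the fusion weights. If the optimal estimator for the data reaching a node has asymptotic covariance norm $p<\infty$ and the process noise covariance is at least $qI$, then the node is stable whenever its self-weight stays uniformly above $1-q/p$. This threshold is sharp. For periodic dynamics, the values of the weights do not affect boundedness. If all parameters are periodic, the information matrices converge periodically without any observability assumption.
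\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Kalman filtering, covariance intersection (CI), detectability, stability analysis.
\end{IEEEkeywords}

\section{Introduction}
In a large sensor network, each node must estimate the state of a plant from its own measurements and the messages of its neighbors. The correlations among these messages are usually unknown. The covariance intersection (CI) rule \cite{JU} gives a consistent estimate whatever the correlations are, and its combination with local Kalman filters is known as CI-based distributed Kalman filtering \cite{BC}. When links are directed and change with time, some nodes may be too poorly informed to track the plant, yet they keep transmitting. It is therefore important to know which of the other nodes remain stable.

Most stability results concern the whole network. Boundedness was proved in \cite{BC} under collective observability, strong connectivity and invertible dynamics. For a fixed strongly connected graph, \cite{HXF} required invertibility only on recurrent intervals. Sufficient conditions of collective detectability type were given in \cite{LWHD,LWHW,TWGH}, and \cite{LWHD} included the weights in the Gramian. Convergence for observable time-invariant systems was proved in \cite{QDDS}. For a related hybrid filter, \cite{WR} gave sufficient conditions for bounded local errors over switching directed graphs, which are close to necessary in the time-invariant case.

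The work closest to ours is that of Hu, Chen, Sun and Yu \cite{HCSY}. For uniformly invertible dynamics, their Theorem~1 bounds the covariance of a node after a fixed time, provided that the nodes jointly reaching it make the plant uniformly observable. Their Theorems~2 and~3 give periodic convergence and closed-loop stability when every node has this property. Three questions remain: 1) What is the exact condition for the fixed-time bound? 2) Is detectability enough for one node when its neighbors may diverge? 3) Does one node converge in a periodic system when its neighbors do not?

This paper answers them under the boundedness and self-loop conditions of Assumption~\ref{as:1}:
\begin{itemize}
\item The fixed-time bound holds uniformly in the initial moment if and only if a Gramian inequality holds (Theorem~\ref{th:1}). In particular, \cite[Theorem~1]{HCSY} needs no invertibility.
\item For any node or group of nodes, an exponential bound that is uniform in the initial moment and in the other nodes' initial conditions holds if and only if a weighted detectability index is less than one. The index is the exact rate (Theorem~\ref{th:2}).
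\item Detectability alone is not enough: a neighbor without sensors can make the true error of a detectable node unbounded. We find the sharp threshold on the self-weight that prevents this, and show that it cannot happen with bidirectional links (Theorem~\ref{th:3}).
\item For periodic dynamics, a node has bounded error if and only if some estimator using its data has (Theorem~\ref{th:4}). For fully periodic systems, convergence and closed-loop stability hold at each detectable node separately (Theorems~\ref{th:5} and~\ref{th:6}).
\end{itemize}

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|y\|_X\triangleq(y^\T Xy)^{1/2}$ for $X\geq0$. Inequalities between symmetric matrices are in the Loewner order. $\Tr(\cdot)$, $\E[\cdot]$ and $\mathbf 1\{\cdot\}$ denote trace, expectation and indicator. MSE stands for mean-square error.

\section{Problem Formulation}
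\subsection{System description}
The plant and the sensors are
\begin{equation}
x(k)=A(k-1)x(k-1)+w(k-1),\qquad z_i(k)=C_i(k)x(k)+v_i(k),
\end{equation}
where $x(k)\in\mathbb R^n$ and $i\in\mathbb N\triangleq\{1,\dots,N\}$. The vectors $x(0)$, $w(k)$ and $v_i(k)$ are Gaussian and mutually independent. The noises have zero mean and covariances $Q(k)$ and $R_i(k)$.

At moment $k$, node $i$ receives from its in-neighbors $\mathbb I_i(k)$ in a directed graph $\mathbb G(k)$. As in \cite{HCSY}, $\mathbb R_i$ is the set of nodes $j$ for which there is $\nu$ such that the union of any $\nu$ consecutive graphs contains a path from $j$ to $i$. The matrix $[C(k)]_{\mathbb R_i}$ stacks $C_j(k)$, $j\in\mathbb R_i$.

\subsection{CI-based distributed Kalman filtering}
Step 0 (Initialization). At a moment $k_0\geq0$, each node holds a pair $(\hat x_j(k_0),\hat P_j(k_0))$. The error $\hat e_j\triangleq x-\hat x_j$ has zero mean and satisfies $\E[\hat e_j(k_0)\hat e_j(k_0)^\T]\leq\hat P_j(k_0)$. The initial errors may be correlated. Jointly with $x(k_0)$, they are independent of the subsequent noises.

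Step 1 (Local Estimation). Omitting the argument $k$, node $j$ computes
\begin{gather*}
\bar x_j=A(k-1)\hat x_j(k-1),\qquad \bar P_j=A(k-1)\hat P_j(k-1)A(k-1)^\T+Q(k-1),\\
K_j=\bar P_jC_j^\T(C_j\bar P_jC_j^\T+R_j)^{-1},\quad x_j=\bar x_j+K_j(z_j-C_j\bar x_j),\quad P_j=\bar P_j-K_jC_j\bar P_j.
\end{gather*}

Step 2 (Exchange and Fusion). With weights $\pi_{ji}(k)\geq0$ that sum to one over $j$ and vanish for $j\notin\mathbb I_i(k)$, node $i$ computes
\[
\hat P_i=\Big(\sum_j\pi_{ji}P_j^{-1}\Big)^{-1},\qquad \hat x_i=\sum_jW_{ij}x_j,\qquad W_{ij}\triangleq\pi_{ji}\hat P_iP_j^{-1}.
\]
Thus $\sum_jW_{ij}=I$, and with $e_j\triangleq x-x_j$ the errors obey
\begin{equation}\label{eq:err}
e_j(k)=(I-K_jC_j)\big(A(k-1)\hat e_j(k-1)+w(k-1)\big)-K_jv_j(k),\qquad \hat e_i(k)=\sum_jW_{ij}e_j(k).
\end{equation}

\begin{remark}
The filter is consistent \cite{BC,HXF}, that is, $\E[\hat e_i(k)\hat e_i(k)^\T]\leq\hat P_i(k)$ for all $k\geq k_0$. The covariances are also monotone in the initial covariances. Hence it suffices to prove upper bounds for positive definite initial covariances.
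\end{remark}

\subsection{Problems of interest}
We address two problems:
\begin{itemize}
\item Characterize the stability of a given node, with no stability requirement on the other nodes.
\item Characterize the convergence of a given node when the system is periodic.
\end{itemize}

\begin{remark}
Since $\hat P_i$ is only an upper bound, its divergence does not imply that the filter fails. We therefore prove necessity for the true MSE. Also, the analyses in \cite{BC,HXF,HCSY} propagate information through $A(k)^{-1}$, which is unavailable here. We instead bound the number of steps at which prediction can destroy information.
\end{remark}

\section{The General Time-Varying Case}
\begin{assumption}\label{as:1}
There are positive constants $a_u\geq1$, $q_l$, $q_u$, $c_u$, $r_l$, $r_u$, $\pi_l$ such that, for all $k$ and $i$,
\begin{gather*}
\|A(k)\|^2\leq a_u,\quad \|C_i(k)\|^2\leq c_u,\quad q_lI\leq Q(k)\leq q_uI,\quad r_lI\leq R_i(k)\leq r_uI,\\
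i\in\mathbb I_i(k),\qquad \pi_{ji}(k)\geq\pi_l\ \text{ for } j\in\mathbb I_i(k).
\end{gather*}
\end{assumption}

This is \cite[Assumption~1]{HCSY} without the lower bound on $A(k)A(k)^\T$ and with self-loops. Self-loops are used implicitly in \cite[Lemma~A.1]{HCSY}, and Theorem~1 of that paper fails without them (Example~\ref{ex:3}).

\begin{definition}
Let $\Phi(t,k)\triangleq A(t-1)\cdots A(k)$ and $\Phi(k,k)\triangleq I$. A \emph{trajectory} is a solution of $\xi_t=A(t-1)\xi_{t-1}$. Let $\Pi(k)$ have $(j,i)$ entry $\pi_{ji}(k)$, and let $\Pi(t,k)\triangleq\Pi(t)\Pi(t+1)\cdots\Pi(k)$. Define
\begin{gather*}
\mathbb D_i(k)\triangleq\{(j,t):1\leq t\leq k,\ \Pi_{ji}(t,k)>0\},\\
\Ob_i(k,s)\triangleq\sum_{t=k+1}^{k+s}\sum_j\Pi_{ji}(t,k+s)\,\Phi(t,k)^\T C_j(t)^\T C_j(t)\Phi(t,k).
\end{gather*}
\end{definition}

The set $\mathbb D_i(k)$ lists the measurements $z_j(t)$ that can reach node $i$ by moment $k$. Because of the self-loops, it increases with $k$.

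Write $X_j\triangleq\hat P_j^{-1}$, $\bar X_j\triangleq\bar P_j^{-1}$ and $Z_j\triangleq C_j^\T R_j^{-1}C_j$. The matrix inversion lemma and completion of squares give
\begin{align}
X_i(t)&=\sum_j\pi_{ji}(t)\big(\bar X_j(t)+Z_j(t)\big),\label{eq:info}\\
\|y\|^2_{\bar X_j(t)}&=\min_{y'}\Big\{\|y'\|^2_{X_j(t-1)}+\|y-A(t-1)y'\|^2_{Q(t-1)^{-1}}\Big\}.\label{eq:var}
\end{align}
In \eqref{eq:var} we assume $\hat P_j(t-1)>0$, and the minimizer is $y'=\hat P_j(t-1)A(t-1)^\T\bar X_j(t)y$. For $t>k_0$, \eqref{eq:info} implies
\begin{equation}\label{eq:basic}
\pi_l\bar X_i(t)\leq X_i(t)\leq\Big(\frac1{q_l}+\frac{c_u}{r_l}\Big)I,\qquad \|\hat P_i(t)\|\leq\frac{a_u\|\hat P_i(t-1)\|+q_u}{\pi_l}.
\end{equation}

The \emph{backward chain from $(i,k)$} is the Markov chain with $J_k=i$ and $\Pr(J_{t-1}=j\mid J_t=l)=\pi_{jl}(t)$. Its expectation is denoted by $\E_J$, and its realizations of positive probability are called \emph{routes}. A route of $s$ steps has probability at least $\pi_l^s$. Since $\Pr(J_{t-1}=j)=\Pi_{ji}(t,k)$, every trajectory satisfies
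\begin{equation}\label{eq:gram}
\|\xi_{k-s}\|^2_{\Ob_i(k-s,s)}=\E_J\sum_{t=k-s+1}^{k}\|C_{J_{t-1}}(t)\xi_t\|^2.
\end{equation}
The next lemma is a dynamic programming identity of the kind used for Markov jump systems \cite{CFM}. A link between such systems and consensus filters was noted in \cite{MB}.

\begin{lemma}\label{le:path}
Let $\tau\leq k$ and $\hat P_j(\tau)>0$ for all $j$. Along the backward chain from $(i,k)$, set $y_k=y$, and let $y_{t-1}$ be the minimizer in \eqref{eq:var} for the vector $y_t$ and the node $J_{t-1}$. Then
\begin{equation}\label{eq:path}
\|y\|^2_{X_i(k)}=\E_J\Big[\|y_\tau\|^2_{X_{J_\tau}(\tau)}+\sum_{t=\tau+1}^k\Big(\|y_t-A(t-1)y_{t-1}\|^2_{Q(t-1)^{-1}}+\|y_t\|^2_{Z_{J_{t-1}}(t)}\Big)\Big].
\end{equation}
For any other sequence with $y_k=y$ in which $y_t$ is a function of $(J_t,\dots,J_k)$, \eqref{eq:path} holds with ``$\leq$''.
\end{lemma}
\begin{IEEEproof}
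Condition on $(J_t,\dots,J_k)$ and expand $\|y_t\|^2_{X_{J_t}(t)}$ by \eqref{eq:info} and \eqref{eq:var}, successively for $t=k,\dots,\tau+1$.
\end{IEEEproof}

\subsection{Fixed-time stability analysis}
The sufficiency proof below has two stages. We first show that a node can lose its information about a given trajectory at most $n$ times, even if $A(k)$ is singular or nearly singular. A long interval therefore contains a block with no loss, and on that block the Gramian controls the trajectory.

\begin{theorem}\label{th:1}
Let Assumption~\ref{as:1} hold and fix a node $i$. The following are equivalent.
\begin{itemize}
\item[(a)] There are $s\geq1$ and $c$ such that $\Phi(k+s,k)^\T\Phi(k+s,k)\leq c\,\Ob_i(k,s)$ for all $k\geq0$.
\item[(b)] There are $L\geq1$ and $p$ such that $\Tr(\hat P_i(k))\leq p$ for every $k_0$, every initialization at $k_0$, and every $k\geq k_0+L$.
\item[(c)] Statement (b) holds with $\E[\|\hat e_i(k)\|^2]$ in place of $\Tr(\hat P_i(k))$.
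\end{itemize}
Under (a), one can take $L=(nN+1)s$.
\end{theorem}

\begin{IEEEproof}
(a)$\Rightarrow$(b). Let $L=(nN+1)s$. Any moment of a run can serve as an initial moment, so it suffices to bound $\hat P_i(k_0+L)$. Suppose that this matrix is unbounded along a sequence of runs with positive definite initial covariances. Shift time so that each run starts at $0$. All objects below depend on the run, and $O(1)$ means bounded along the sequence. We may assume that the graphs $\mathbb G(1),\dots,\mathbb G(L)$ are the same in all runs, and that there is $y$ with $\|y\|_{X_i(L)}=1$ and $\|y\|\to\infty$.

We need a lifting property. If $1\leq t\leq L$ and $\|y_t\|_{\bar X_j(t)}=O(1)$, then some trajectory $\eta$ on $[0,L]$ satisfies
\begin{equation}\label{eq:lift}
\eta_t-y_t=O(1),\qquad \|\eta_\tau\|_{X_j(\tau)}=O(1)\quad(1\leq\tau<t).
\end{equation}
Indeed, let $y_{t-1},\dots,y_0$ be the successive minimizers in \eqref{eq:var} at node $j$. By \eqref{eq:var} and \eqref{eq:basic}, both $\|y_{\tau-1}\|_{X_j(\tau-1)}$ and $y_\tau-A(\tau-1)y_{\tau-1}$ are $O(1)$. Thus $\eta_\tau\triangleq\Phi(\tau,0)y_0=y_\tau+O(1)$ for $\tau\leq t$. Now \eqref{eq:lift} follows because $X_j(\tau)=O(1)$ for $\tau\geq1$.

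Lifting $y$ at node $i$ gives a trajectory $\xi$ with $\|\xi_L\|\to\infty$ and $\|\xi_t\|_{X_i(t)}=O(1)$ for $1\leq t\leq L$. Pass to a subsequence on which each of $\|\xi_t\|_{X_j(t)}$ and $\|\xi_t\|_{\bar X_j(t)}$ is bounded or tends to infinity. Say that node $j$ has a \emph{loss} at $t\in\{2,\dots,L\}$ if
\[
\|\xi_{t-1}\|_{X_j(t-1)}\to\infty\quad\text{and}\quad\|\xi_t\|_{\bar X_j(t)}=O(1).
\]

Suppose that $j$ has losses at $t_1<\dots<t_{n+1}$. Let $\eta^\iota$ be a lift of $\xi_{t_\iota}$ at node $j$, so that $\eta^\iota_t=\xi_t+O(1)$ for $t\geq t_\iota$. Put $\eta^0=\xi$ and $\zeta^\iota=\eta^\iota-\eta^{\iota-1}$. Consider the seminorms $|\zeta|_\kappa\triangleq\|\zeta_{t_\kappa-1}\|_{X_j(t_\kappa-1)}$.
\begin{itemize}
\item If $\kappa<\iota$, then $|\eta^\iota|_\kappa$ and $|\eta^{\iota-1}|_\kappa$ are $O(1)$ by \eqref{eq:lift}, so $|\zeta^\iota|_\kappa=O(1)$.
\item If $\kappa>\iota$, both trajectories equal $\xi+O(1)$ at $t_\kappa-1$, so $|\zeta^\iota|_\kappa=O(1)$.
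\item If $\kappa=\iota$, then $|\eta^\iota|_\iota=O(1)$ and $|\eta^{\iota-1}|_\iota=|\xi|_\iota+O(1)$, so $|\zeta^\iota|_\iota\to\infty$.
\end{itemize}
The trajectories form a space of dimension $n$, so the $\zeta^\iota$ satisfy a nontrivial linear relation. Divide it by a coefficient of largest modulus. Along a subsequence, a fixed $\zeta^\iota$ is then a combination of the others with coefficients in $[-1,1]$. This gives $|\zeta^\iota|_\iota=O(1)$, a contradiction. Hence each node has at most $n$ losses.

Consequently, one of the $nN+1$ consecutive blocks of $s$ steps, say $\{k-s+1,\dots,k\}$, contains no loss. Follow any route from $(i,k)$ through this block. If $\|\xi_t\|_{X_{J_t}(t)}=O(1)$, then \eqref{eq:info} gives $C_{J_{t-1}}(t)\xi_t=O(1)$ and $\|\xi_t\|_{\bar X_{J_{t-1}}(t)}=O(1)$. For $t\geq2$, the absence of a loss then gives $\|\xi_{t-1}\|_{X_{J_{t-1}}(t-1)}=O(1)$. By induction, \eqref{eq:gram} is $O(1)$. Condition (a) yields $\xi_k=O(1)$ and hence $\xi_L=O(1)$, a contradiction.

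(b)$\Rightarrow$(c) follows from consistency.

(c)$\Rightarrow$(a). Fix $k$, a trajectory $\xi$ starting at $k$, and $b>0$. Let $g$ be an independent standard Gaussian scalar. Initialize all nodes with $\hat e_j(k)=\sqrt b\,g\,\xi_k$ and $\hat P_j(k)=b\,\xi_k\xi_k^\T$. Let $\mathbb D=\{(j,t)\in\mathbb D_i(k+L):t>k\}$ and
\[
u=g/\sqrt b-\sum_{(j,t)\in\mathbb D}\xi_t^\T C_j(t)^\T R_j(t)^{-1}v_j(t).
\]
Then $\E[\hat e_j(k)u]=\xi_k$, and $\E[v_j(t)u]=-C_j(t)\xi_t$ on $\mathbb D$. If $(j,t)\in\mathbb D$ and $t>k+1$, then $(l,t-1)\in\mathbb D$ for all $l\in\mathbb I_j(t-1)$. Induction in \eqref{eq:err} therefore gives $\E[e_j(t)u]=\xi_t$ on $\mathbb D$, and finally $\E[\hat e_i(k+L)u]=\xi_{k+L}$. By the Cauchy--Schwarz inequality,
\[
\|\xi_{k+L}\|^2\leq p\,\E[u^2]\leq p\Big(\frac1b+\frac{\|\xi_k\|^2_{\Ob_i(k,L)}}{r_l\pi_l^L}\Big).
\]
Letting $b\to\infty$ gives (a) with $s=L$.
\end{IEEEproof}

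\begin{corollary}\label{co:1}
Let Assumption~\ref{as:1} hold. Suppose that $([C(k)]_{\mathbb R_i},A(k))$ is uniformly observable, that is, for some $\mu\geq1$ and $o>0$,
\[
\sum_{t=k}^{k+\mu-1}\sum_{j\in\mathbb R_i}\Phi(t,k)^\T C_j(t)^\T C_j(t)\Phi(t,k)\geq oI\qquad(k\geq1).
\]
Then Theorem~\ref{th:1}(b) holds with $L=(nN+1)(\mu+(N-1)\nu)$, where $\nu$ is a window length valid for all $j\in\mathbb R_i$.
\end{corollary}
\begin{IEEEproof}
For $j\in\mathbb R_i$, the set $\{l:\Pi_{jl}(t,\tau)>0\}$ contains $j$ and increases with $\tau$. Until it contains $i$, it gains a node in every $\nu$ steps. Hence
\begin{equation}\label{eq:reach}
\Pi_{ji}(t,\tau)>0\quad\text{if }j\in\mathbb R_i\text{ and }\tau-t\geq(N-1)\nu.
\end{equation}
For $s=\mu+(N-1)\nu$, we obtain $\Ob_i(k,s)\geq o\pi_l^sA(k)^\T A(k)\geq o\pi_l^sa_u^{1-s}\Phi(k+s,k)^\T\Phi(k+s,k)$.
\end{IEEEproof}

\subsection{Exponential stability analysis}
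Theorem~\ref{th:1} excludes modes that decay gradually without being observed. For such a mode a node must rely on its past information, and fusion with uninformed neighbors dilutes that information. The following index compares the decay with the dilution. The main case is a single node, $\bS=\{i\}$.

\begin{definition}
For a nonempty set $\bS\subset\mathbb N$, let $\omega_i(k,s)\triangleq\sum_{j\in\bS}\Pi_{ji}(k+1,k+s)$. Let $\theta_s$ be the infimum of all $\theta>0$ for which there is $c\geq0$ with
\begin{equation}\label{eq:det}
\Phi(k+s,k)^\T\Phi(k+s,k)\leq\theta\,\omega_i(k,s)I+c\,\Ob_i(k,s)\qquad(k\geq0,\ i\in\bS).
\end{equation}
The \emph{weighted detectability index} of $\bS$ is $\varrho(\bS)\triangleq\inf_{s\geq1}\theta_s^{1/s}$.
\end{definition}

For sufficiency, we let the initial covariances tend to infinity and show that the kernels of the limiting information matrices evolve regularly at all but boundedly many steps. For necessity, we place the initial errors on an unobserved trajectory, at two different scales inside and outside $\bS$.

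\begin{theorem}\label{th:2}
Let Assumption~\ref{as:1} hold, and put $\beta(k)\triangleq\max_{j\in\bS}\|\hat P_j(k)\|$. The following are equivalent. In (b)--(d), the constants must be valid for all $k\geq k_0\geq0$ and all initializations at $k_0$.
\begin{itemize}
\item[(a)] $\varrho(\bS)<1$.
\item[(b)] There are $c$ and $\rho\in(0,1)$ such that $\Tr(\hat P_i(k))\leq c\,(1+\rho^{k-k_0}\beta(k_0))$ for $i\in\bS$.
\item[(c)] There are $c$ and $\rho\in(0,1)$ such that $\E[\|\hat e_i(k)\|^2]\leq c\,(1+\rho^{k-k_0}\beta(k_0))$ for $i\in\bS$.
\item[(d)] There is $p$ such that $\beta(k_0)\leq1$ implies $\beta(k)\leq p$.
\end{itemize}
In that case, the infimum of the admissible rates $\rho$ equals $\varrho(\bS)$, both in (b) and in (c).
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} We prove (b) for any $\rho\in(\varrho(\bS),1)$; (c) and (d) then follow. Choose $s$ and $\theta\in(0,\rho^s)$ for which \eqref{eq:det} holds. Let $D=N(n+1)^2+n$, and choose $L=Ms$ with $M>D$ so large that
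\begin{equation}\label{eq:M}
\theta^{M-D}(a_u/\pi_l)^{Ds}<\rho^L.
\end{equation}
It suffices to find $b_0$ such that $\beta(k_0+L)\leq\rho^L\max\{\beta(k_0),b_0\}$ in every run. Iterating this bound, and using \eqref{eq:basic} between multiples of $L$, gives (b).

Suppose that there is no such $b_0$. By monotonicity and a time shift, there is a sequence of runs with positive definite initial covariances such that
\[
\hat P_j(0)=bI\ \ (j\in\bS),\qquad b\to\infty,\qquad \|y\|^2_{X_i(L)}<\rho^{-L}/b,
\]
for a fixed $i\in\bS$ and unit vectors $y$. Apply Lemma~\ref{le:path} from $(i,L)$. It gives $\E_J[\mathbf 1\{J_0\in\bS\}\|y_0\|^2]\leq\rho^{-L}$. Pass to a subsequence on which the graphs are constant and the following converge: the parameters, the matrices $X_j(t)$ and $\bar X_j(t)$ for $1\leq t\leq L$, and $y_0$ on each route with $J_0\in\bS$. We use the same symbols for the limits. Relations \eqref{eq:info} and \eqref{eq:det} persist in the limit.

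The left side of \eqref{eq:path} tends to zero. Hence, on each route with $J_0\in\bS$, all $y_t$ converge, and the limits satisfy
\begin{equation}\label{eq:limit}
y_t=\Phi(t,0)y_0,\qquad X_{J_t}(t)y_t=0\quad(1\leq t\leq L).
\end{equation}
A partial route with $J_t\in\bS$ can be completed by staying at $J_t$, which does not change $y_t,\dots,y_L$. Thus $f(t)\triangleq\E_J[\mathbf 1\{J_t\in\bS\}\|y_t\|^2]$ is well defined in the limit. Considering only the event $J_{t-1}=J_t$ gives the last relation in
\begin{equation}\label{eq:f}
f(L)=1,\qquad f(0)\leq\rho^{-L},\qquad f(t)\leq(a_u/\pi_l)f(t-1).
\end{equation}

Let $\mathbb K_j(t)=\ker X_j(t)$, $\bar{\mathbb K}_j(t)=\ker\bar X_j(t)$ and $\mathbb M_j(t)=\{\zeta:\Phi(t,0)\zeta\in\mathbb K_j(t)\}$. For $t\geq2$ and $l\in\mathbb I_j(t)$,
\begin{equation}\label{eq:ker}
\mathbb K_j(t)\subset\bar{\mathbb K}_l(t)\cap\ker C_l(t),\qquad A(t-1)\mathbb K_j(t-1)\subset\bar{\mathbb K}_j(t),\qquad \dim\bar{\mathbb K}_j(t)\leq\dim\mathbb K_j(t-1).
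\end{equation}
The first relation follows from \eqref{eq:info}. The second follows from $A(t-1)^\T\bar X_j(t)A(t-1)\leq X_j(t-1)$, a consequence of \eqref{eq:var}. For the third, each dimension counts the covariance eigenvalues that tend to infinity, and the ordered eigenvalues satisfy $\lambda_r(APA^\T+Q)\leq a_u\lambda_r(P)+q_u$.

By \eqref{eq:ker} with $l=j$, $\dim\mathbb K_j(t)$ is nonincreasing. If it is unchanged at step $t$, then $\bar{\mathbb K}_j(t)=\mathbb K_j(t)$ and $\mathbb M_j(t-1)\subset\mathbb M_j(t)$. Therefore the integer
\[
(n+1)\dim\mathbb K_j(t)-\dim\mathbb M_j(t)\in[-n,\,n(n+1)]
\]
is nonincreasing, and it decreases whenever $\dim\mathbb K_j$ or $\mathbb M_j$ changes. Call a step $t\geq2$ \emph{regular} if neither these $N$ integers nor the rank of $\Phi(t,0)$ changes at that step. At most $1+n+Nn(n+2)\leq D$ steps are not regular. At a regular step, \eqref{eq:ker} gives
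\begin{equation}\label{eq:reg}
\mathbb M_j(t)\subset\mathbb M_l(t-1),\qquad C_l(t)\Phi(t,0)\mathbb M_j(t)=\{0\}\qquad(l\in\mathbb I_j(t)).
\end{equation}

Suppose that the steps $t-s+1,\dots,t$ are regular, and condition on a partial route with $J_t=j\in\bS$. By \eqref{eq:limit}, $y_t=\Phi(t,0)\zeta$ for some $\zeta\in\mathbb M_j(t)$. Put $\xi=\Phi(t-s,0)\zeta$. Relations \eqref{eq:reg} and \eqref{eq:gram} give $\Ob_j(t-s,s)\xi=0$, so \eqref{eq:det} yields
\[
\|y_t\|^2\leq\theta\,\omega_j(t-s,s)\|\xi\|^2.
\]
On any continuation with $J_{t-s}\in\bS$, we have $y_{t-s}=\Phi(t-s,0)\zeta'$ with $\Phi(t,0)\zeta'=y_t$. Since $\ker\Phi(t,0)=\ker\Phi(t-s,0)$, this forces $y_{t-s}=\xi$. These continuations have conditional probability $\omega_j(t-s,s)$. Hence $f(t)\leq\theta f(t-s)$.

At least $M-D$ of the $M$ blocks consist of regular steps. Using \eqref{eq:f} on the others gives $1\leq\theta^{M-D}(a_u/\pi_l)^{Ds}\rho^{-L}$, which contradicts \eqref{eq:M}.

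\emph{Necessity.} Fix $s$ with $\theta_s>0$, and let $0<\theta<\theta_s$. Then \eqref{eq:det} fails for each of $c=1,2,\dots$. Take a convergent subsequence of the violating parameter windows and unit vectors. We obtain a system on $[0,s]$ satisfying Assumption~\ref{as:1}, a node $i\in\bS$, and a trajectory such that
\begin{equation}\label{eq:bad}
\|\xi_0\|=1,\qquad \|\xi_s\|^2\geq\theta\omega,\qquad C_j(t)\xi_t=0\ \text{ for }(j,t)\in\mathbb D_i(s),
\end{equation}
where $\omega=\omega_i(0,s)\geq\pi_l^s$. For fixed initial errors and covariances, the covariances and the MSE are continuous in the parameters. The limiting system thus inherits (c) or (d) with the same constants.

Assume (c). Let $\gamma_j=1$ for $j\in\bS$ and $\gamma_j=\omega$ otherwise. With an independent standard Gaussian scalar $g$, initialize
\[
\hat P_j(0)=(b/\gamma_j)\xi_0\xi_0^\T,\qquad \hat e_j(0)=\sqrt{b/\gamma_j}\,g\,\xi_0,
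\]
so that $\beta(0)=b$. In the terminology of Lemma~\ref{le:type} in the Appendix, node $j$ starts with type $(\gamma_j,\sqrt{\gamma_j})$. By \eqref{eq:bad}, that lemma applies to every operation that influences $\hat e_i(s)$. Hence node $i$ ends with the type
\[
\gamma=\omega+(1-\omega)\omega\leq2\omega,\qquad \alpha=\omega+(1-\omega)\sqrt\omega\geq\sqrt\omega.
\]
It follows that
\[
c\rho^s\geq\lim_{b\to\infty}\frac{\E[\|\hat e_i(s)\|^2]}b=\frac{\alpha^2}{\gamma^2}\|\xi_s\|^2\geq\frac\theta4.
\]
Thus $\theta_s\leq4c\rho^s$ for all $s$, and $\varrho(\bS)\leq\rho$. This proves (a) and the statement about rates.

Assume (d). We use a summation argument in the style of Datko \cite{Datko}. Start at $\tau<s$ with $\hat P_j(\tau)=I$ on $\bS$ and $\hat P_j(\tau)=\varepsilon^{-1}I$ elsewhere. For the chain from $(i,s)$, put
\[
G(t)=\E_J\big[\|\xi_t\|^2_{X_{J_t}(t)}\big],\qquad h(t)=\Pr(J_t\in\bS)\|\xi_t\|^2.
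\]
Let $g_1=\|\xi_{t-1}\|^2_{X_j(t-1)}$ and $g_2=a_u\|\xi_{t-1}\|^2/q_l$. Restricting \eqref{eq:var} to multiples of $\xi_{t-1}$ gives
\[
\|\xi_t\|^2_{\bar X_j(t)}\leq g_1-g_1^2/(g_1+g_2).
\]
For $j\in\bS$, we have $g_1\geq\|\xi_{t-1}\|^2/p$. Hence \eqref{eq:info} and \eqref{eq:bad} give $G(t)\leq G(t-1)-\delta h(t-1)$, where $\delta=(p+p^2a_u/q_l)^{-1}$. Moreover, $G(s)\geq h(s)/p$, and $G(\tau)\to h(\tau)$ as $\varepsilon\to0$. Therefore
\[
h(\tau)\geq h(s)/p+\delta\sum_{t=\tau}^{s-1}h(t)\qquad(0\leq\tau<s).
\]
In particular, each $h(t)$ in the sum is at least $h(s)/p$. Taking $\tau=0$ gives $\omega\geq\delta s\,h(s)/p\geq\delta s\theta\omega/p$. Thus $\theta_s\leq p/(\delta s)$, which is less than one for large $s$.
\end{IEEEproof}

\begin{remark}
If no edge ever enters $\bS$, then $\omega_i\equiv1$, and \eqref{eq:det} is a finite-window detectability inequality in the spirit of \cite{AM,LWHD,LWHW}. The dilution factor is therefore absent from network-wide results. It differs from the weights inside the Gramian, whose values only affect the constant $c$.
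\end{remark}

\subsection{Comparison with the optimal estimator}
Let $P_i^*(k)$ be the error covariance of the conditional mean of $x(k)$ given $x(0)$ and $\{z_j(t):(j,t)\in\mathbb D_i(k)\}$. Define
\[
p_i^*\triangleq\limsup_{k\to\infty}\|P_i^*(k)\|.
\]
This number depends on the graphs but not on the values of the weights. Any protocol started at $0$ with one exchange per moment has MSE at least $\Tr(P_i^*(k))$ at node $i$. Thus $p_i^*<\infty$ is necessary for any such protocol to have bounded error there.

\begin{theorem}\label{th:3}
Let Assumption~\ref{as:1} hold and let $p_i^*<\infty$. Then $\varrho(\{i\})<1$, and hence node $i$ has bounded covariance and MSE, in each of the following cases:
\begin{itemize}
\item[(i)] $\inf_k\pi_{ii}(k)>1-q_l/p_i^*$;
\item[(ii)] for every $k$, each edge of $\mathbb G(k)$ lies on a directed cycle of $\mathbb G(k)$, as it does when links are bidirectional.
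\end{itemize}
The threshold in (i) is sharp. For every $p>1$ and $0<\pi\leq1-1/p$, there is a scalar two-node system satisfying Assumption~\ref{as:1}, with $q_l=1$, $p_2^*=p$ and $\pi_{22}\equiv\pi$, in which the MSE of node $2$ is unbounded from an exact initialization.
\end{theorem}

\begin{IEEEproof}
Let $p>\max\{p_i^*,q_l\}$ and $\lambda=1-q_l/p$. For $\bS=\{i\}$, Lemma~\ref{le:opt} in the Appendix gives
\[
\theta_s\leq c_0\lambda^s\big/\inf_k\Pi_{ii}(k+1,k+s),
\]
with $c_0$ independent of $s$. In case (i), choose $p$ so that $\lambda<\inf_k\pi_{ii}(k)$. Since $\Pi_{ii}(k+1,k+s)\geq(\inf_k\pi_{ii}(k))^s$, we get $\theta_s\to0$.

In case (ii), we use a standard argument for cut-balanced averaging (cf.\ \cite{HT}). Let $h_j(t)=\Pi_{ij}(k+1,t)$, with $h_j(k)=\mathbf 1\{j=i\}$. Then $h_j(t)=\sum_lh_l(t-1)\pi_{lj}(t)$. The support of $h(t)$ contains $i$ and never shrinks. If it does not grow at step $t$, no edge leaves it, so by (ii) no edge enters it. The smallest positive entry then does not decrease. At each of the at most $N-1$ other steps, that entry retains at least a fraction $\pi_l$ of its value. Hence $\Pi_{ii}(k+1,k+s)\geq\pi_l^{N-1}$, and again $\theta_s\to0$.

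Sharpness is proved in Example~\ref{ex:1}.
\end{IEEEproof}

\begin{remark}
Condition (i) involves only a weight chosen by node $i$. If any protocol can keep the error of this node bounded, the node can achieve the same with CI by trusting itself enough, whatever admissible weights the other nodes use.
\end{remark}

\section{The Periodic Time-Varying Case}
In this section $k_0=0$ and $A(k+T)=A(k)$. Let $\Gamma(k)$ be the spectral projection of $\Phi(k+T,k)$ for the eigenvalues of modulus at least one, and let $\mathbb U(k)$ be its range. The identity $A(k)\Phi(k+T,k)=\Phi(k+1+T,k+1)A(k)$ gives $A(k)\Gamma(k)=\Gamma(k+1)A(k)$. By the spectral radius formula, $\Phi(k+s,k)(I-\Gamma(k))$ decays exponentially in $s$. Likewise, for every $\chi\in(0,1)$ there is $c_\chi>0$ such that
\begin{equation}\label{eq:U}
\|\Phi(k+s,k)\xi\|^2\geq c_\chi\chi^s\|\xi\|^2\qquad(k,s\geq0,\ \xi\in\mathbb U(k)).
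\end{equation}

\subsection{Stability analysis}
For periodic dynamics, even a node without data has bounded uncertainty about the decaying modes. Dilution is then harmless. In the next theorem, the sensors, graphs and weights need not be periodic.

\begin{theorem}\label{th:4}
Let Assumption~\ref{as:1} hold and let $A(k)$ be periodic. For each node $i$, the following are equivalent.
\begin{itemize}
\item[(a)] There are $s$ and $o>0$ such that $\xi^\T\Ob_i(k,s)\xi\geq o\|\xi\|^2$ for all $k\geq0$ and $\xi\in\mathbb U(k)$.
\item[(b)] $\sup_k\Tr(\hat P_i(k))<\infty$ for every initialization.
\item[(c)] $\sup_k\E[\|\hat e_i(k)\|^2]<\infty$ for some initialization.
\item[(d)] $p_i^*<\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Consistency and optimality give (b)$\Rightarrow$(c)$\Rightarrow$(d). For (d)$\Rightarrow$(a), combine Lemma~\ref{le:opt} with \eqref{eq:U} for some $\chi\in(\lambda,1)$, and choose $s$ with $c_\chi\chi^s>c_0\lambda^s$.

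Assume (a). Let $\Sigma(k+1)=A(k)\Sigma(k)A(k)^\T+Q(k)$, with $\Sigma(0)\geq\hat P_j(0)$ for all $j$. By induction, $\hat P_j(k)\leq\Sigma(k)$. The matrices $(I-\Gamma(k))\Sigma(k)(I-\Gamma(k))^\T$ are bounded. Hence there is $M$ such that $\|(I-\Gamma(k))y\|\leq M\|y\|_{X_j(k)}$ for all $j$, $y$ and $k\geq1$.

Let $\|y\|_{X_i(k+s)}=1$, and let $O(1)$ now mean bounded uniformly in $k\geq1$ and $y$. Apply Lemma~\ref{le:path} from $(i,k+s)$ with $\tau=k$. On every route, $(I-\Gamma(k))y_k=O(1)$, and for $k<t\leq k+s$,
\[
y_t=\Phi(t,k)\Gamma(k)y_k+O(1),\qquad C_{J_{t-1}}(t)y_t=O(1).
\]
All routes have $y_{k+s}=y$. By \eqref{eq:U}, their vectors $\Gamma(k)y_k$ differ from each other by $O(1)$. If $\xi$ is one of these vectors, then \eqref{eq:gram} gives $\xi^\T\Ob_i(k,s)\xi=O(1)$. By (a), $\xi=O(1)$ and hence $y=O(1)$. This proves (b).
\end{IEEEproof}

\subsection{Convergence analysis}
\begin{assumption}\label{as:2}
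The sequences $A$, $Q$, $C_j$, $R_j$, $\mathbb G$ and $\Pi$ have a common period $T$.
\end{assumption}

The pair $([C(k)]_{\mathbb R_i},A(k))$ is \emph{detectable} if, for every $k$, no nonzero $\xi\in\mathbb U(k)$ satisfies $[C(t)]_{\mathbb R_i}\Phi(t,k)\xi=0$ for all $t>k$.

As in \cite{QDDS,HCSY}, a periodic solution is obtained as a monotone limit. Here it may be singular. We prove attraction by a scaling argument from the theory of concave operators \cite{Kras}, which uses only the nonzero eigenvalues of the limit.

\begin{theorem}\label{th:5}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $T$-periodic matrices $X_i^\infty(k)\geq0$, independent of the initialization, such that
\[
\hat P_i(k)^{-1}-X_i^\infty(k)\to0\qquad(i\in\mathbb N).
\]
If $([C(k)]_{\mathbb R_i},A(k))$ is detectable, then $X_i^\infty(k)>0$ and $\hat P_i(k)-X_i^\infty(k)^{-1}\to0$. Otherwise, the MSE of node $i$ is unbounded for every initialization.
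\end{theorem}

\begin{IEEEproof}
For $X\geq0$, let $\Psi_t(X)$ be defined by the right side of \eqref{eq:var} with $X$ in place of $X_j(t-1)$. This map is monotone. It is continuous along decreasing sequences, because two infima can be interchanged.

Let $Y_j(k)$, $k\geq1$, be the information matrices for zero initial covariances. Monotonicity gives $X_j(k)\leq Y_j(k)$ in every run, and $Y_j(k+T)\leq Y_j(k)$. Hence $X_j^\infty(k)\triangleq\lim_mY_j(k+mT)$ exists and is periodic. It solves \eqref{eq:info} with $\bar X_j^\infty(t)=\Psi_t(X_j^\infty(t-1))$.

For $X>0$, $0<\varepsilon\leq1$, $\bar X=\Psi_t(X)$ and $Q=Q(t-1)$, we have
\[
\Psi_t(\varepsilon X)=\varepsilon\big(\bar X^{-1}-(1-\varepsilon)Q\big)^{-1}\geq\varepsilon\bar X+\varepsilon(1-\varepsilon)\bar XQ\bar X,
\]
since $(I-B)^{-1}\geq I+B$ for $0\leq B<I$. The inequality between the outer terms extends to $X\geq0$ by decreasing limits. There are finitely many matrices $\bar X_j^\infty(t)$, so some $\delta\in(0,1]$ satisfies $q_l\bar X_j^\infty(t)^2\geq\delta\bar X_j^\infty(t)$ for all of them.

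Choose $\varepsilon_1\in(0,1]$ with $X_j(1)\geq\varepsilon_1X_j^\infty(1)$ for all $j$, and set $\varepsilon_{k+1}=\varepsilon_k+\delta\varepsilon_k(1-\varepsilon_k)\leq1$. Induction in \eqref{eq:info} gives
\[
\varepsilon_kX_j^\infty(k)\leq X_j(k)\leq Y_j(k).
\]
Since $\varepsilon_k\to1$, the first assertion follows.

For periodic graphs, $\Pi_{ji}(t,k)>0$ implies $j\in\mathbb R_i$, and \eqref{eq:reach} holds with $\nu=T$. By finite dimensionality and periodicity, detectability can be tested on windows of one fixed length. It is therefore equivalent to Theorem~\ref{th:4}(a). If it holds, $\hat P_i(k)$ is bounded, so $X_i^\infty(k)>0$ and the inverses converge. If it fails, so does Theorem~\ref{th:4}(c).
\end{IEEEproof}

\subsection{Closed-loop performance analysis}
Let $\epsilon_i(k)$ denote the solution $\hat e_i(k)$ of \eqref{eq:err} with the noises set to zero and with arbitrary initial values.

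\begin{theorem}\label{th:6}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\hat P_i(k)^{-1}\epsilon_i(k)\to0$ for every node $i$. If $([C(k)]_{\mathbb R_i},A(k))$ is detectable, then $\epsilon_i(k)\to0$.
\end{theorem}

\begin{IEEEproof}
Since $P_j^{-1}(I-K_jC_j)=\bar X_j$, we have $X_i(t)\epsilon_i(t)=\sum_j\pi_{ji}(t)\bar X_j(t)A(t-1)\epsilon_j(t-1)$. The minimizers of Lemma~\ref{le:path} satisfy $y_t^\T\bar X_j(t)A(t-1)=y_{t-1}^\T X_j(t-1)$ for $j=J_{t-1}$. Hence
\begin{equation}\label{eq:cl}
y^\T X_i(k)\epsilon_i(k)=\E_J\big[y_1^\T X_{J_1}(1)\epsilon_{J_1}(1)\big].
\end{equation}
Let $X'$ solve the information recursion from $X_j'(1)=X_j(1)/2$. Using the same vectors $y_t$ in the inequality of Lemma~\ref{le:path} for $X'$ gives
\[
\tfrac12\E_J\big[\|y_1\|^2_{X_{J_1}(1)}\big]\leq y^\T\big(X_i(k)-X_i'(k)\big)y.
\]
The proof of Theorem~\ref{th:5} applies to $X'$, since $0<X_j'(1)\leq Y_j(1)$. Thus the right side tends to zero, and so does \eqref{eq:cl} for every $y$. At a detectable node $\hat P_i(k)$ is bounded, which gives the second assertion.
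\end{IEEEproof}

\section{Examples}
The examples are scalar, with $Q=R_j=1$. A node is called blind if $C_j\equiv0$.

\begin{example}[Sharpness in Theorem~\ref{th:3}]\label{ex:1}
Let $\lambda=1-1/p$ and $0<\pi\leq\lambda$. Node $1$ is blind and hears only itself. Node $2$ uses $\pi_{22}=\pi$ and $\pi_{12}=1-\pi$. Both start with zero error and zero covariance. Each step is either a growth step, $(A(k-1),C_2(k))=(2,1)$, or a decay step, $(A(k-1),C_2(k))=(\sqrt\lambda,0)$.

Write $\Sigma=\hat P_1=\E[e_1^2]$. For each integer $m>p$ in turn, apply growth steps until $\Sigma\geq m\lambda^{-m}$, and then decay steps until $\Sigma\leq m$ for the first time. A decay step maps $\Sigma$ to $\lambda\Sigma+1$, which has fixed point $p$. Hence the decay phase ends, lasts at least $m$ steps, and leaves $\lambda m<\Sigma\leq m$.

The optimal variance $P_2^*$ is at most $1$ after a growth step and follows $P\mapsto\lambda P+1$ in decay steps. Thus $p_2^*=p$. Node $2$ would attain this value by ignoring its neighbor.

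For the CI filter, $\Delta\triangleq X_2-1/\Sigma$ is nonnegative by induction. The function $\psi(z)=z/(\lambda+z)$ is subadditive on $[0,\infty)$, so a decay step maps $\Delta$ to
\[
\pi\big(\psi(X_2)-\psi(1/\Sigma)\big)\leq\lambda\Delta/(\lambda+\Delta).
\]
At the end of the decay phase, therefore, $\Delta\leq\lambda/m\leq1/\Sigma$. This gives $\hat P_2\geq\Sigma/2$ and $W_{21}\geq(1-\pi)/2$. By \eqref{eq:err}, each $w(t)$ enters every error with a nonnegative coefficient, and $e_1$ contains no measurement noise. Thus $\E[e_2e_1]\geq0$ and $\E[\hat e_2e_1]\geq W_{21}\Sigma$. The Cauchy--Schwarz inequality yields
\[
\E[\hat e_2^2]\geq W_{21}^2\Sigma\geq(1-\pi)^2\lambda m/4\to\infty.
\]
Here $A(k)$ is uniformly invertible. The pair $(C_2,A)$ is uniformly detectable, since $|(1-C_2(k))A(k-1)|\leq\sqrt\lambda$. So if observability is weakened to detectability in \cite[Theorem~1]{HCSY}, even boundedness of the MSE is lost.
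\end{example}

\begin{example}[The index]\label{ex:2}
Keep this graph and these weights, make both nodes blind, and let $A\equiv a$ with $a^2<1$. Then $\varrho(\{2\})=a^2/\pi$ and $\varrho(\{1,2\})=a^2$. Every run is bounded. However, $\hat P_2$ has a bound independent of the initial covariance of node $1$ only if $a^2<\pi$. The property in Theorem~\ref{th:2} is thus stronger than boundedness of each run.
\end{example}

\begin{example}[The graph conditions]\label{ex:3}
Let $A\equiv1$, let nodes $1$ and $2$ hear only themselves, and let node $3$ be blind.

First take $C_1=C_2=1$. Let node $3$ give weight $1/2$ to itself and $1/2$ to one of the other nodes, alternating between them over epochs of unbounded length. Then $\mathbb R_3=\{3\}$ and the condition of \cite{HCSY} fails, but Theorem~\ref{th:1}(a) holds with $s=1$.

Next take $C_1=1$ and $C_2=0$. Let node $3$ hear only node $1$ at odd moments and only node $2$ at even moments. The condition of \cite{HCSY} now holds, but $\E[\hat e_3(k)^2]\geq k$ for even $k$. Hence the self-loop assumption cannot simply be omitted.
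\end{example}

\section{Conclusion}
Under Assumption~\ref{as:1}, we characterized uniform fixed-time and uniform exponential stability of an individual node, for both its covariance and its true MSE. A detectable node can be destabilized by its neighbors, and a sharp lower bound on its self-weight prevents this. For periodic dynamics, boundedness of each run was also characterized, and for fully periodic systems convergence was established node by node. For nonperiodic dynamics, our exact criteria concern uniform bounds. Boundedness of a single run is not characterized when $p_i^*<\infty$ and $\varrho(\{i\})\geq1$, where Examples~\ref{ex:1} and~\ref{ex:2} show that both outcomes occur.

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

In the first lemma the system is fixed and $b\to\infty$. For random vectors, $O(1)$ means bounded in mean square. Given $\zeta\neq0$, $\gamma>0$ and a standard Gaussian scalar $g$, a pair $(e,P)$ has \emph{type} $(\gamma,\alpha)$ along $\zeta$ if
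\[
P=(b/\gamma)\zeta\zeta^\T+O(1),\qquad e=\sqrt b\,(\alpha/\gamma)\,g\,\zeta+O(1).
\]

\begin{lemma}\label{le:type}
Prediction preserves the type and replaces $\zeta$ by $A\zeta$, provided $A\zeta\neq0$. A measurement update with $C\zeta=0$ preserves the type. Fusion with weights $\pi_j$ of local pairs of types $(\gamma_j,\alpha_j)$ along $\zeta$ gives the type $(\sum_j\pi_j\gamma_j,\sum_j\pi_j\alpha_j)$.
\end{lemma}

\begin{IEEEproof}
The first claim is immediate. If $C\zeta=0$, then $\bar PC^\T=O(1)$ and $K=O(1)$, so the update changes both the covariance and the error by $O(1)$.

For fusion, write $P_j=(b/\gamma_j)\zeta\zeta^\T+M_j$ with $\|M_j\|<M$, and note that $P_j^{-1}=\bar X_j+Z_j=O(1)$. The identity
\[
(b/\gamma_j)P_j^{-1}\zeta\zeta^\T=I-P_j^{-1}M_j
\]
gives $P_j^{-1}\zeta=O(1/b)$. Multiplying it on the left by $\zeta^\T$ then gives $b\,\zeta^\T P_j^{-1}\zeta=\gamma_j+O(1/b)$. With $\gamma=\sum_j\pi_j\gamma_j$, we obtain
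\[
\hat P\geq\zeta\zeta^\T/(\zeta^\T\hat P^{-1}\zeta)=(b/\gamma)\zeta\zeta^\T+O(1).
\]
Also, $\hat P$ is at most the weighted harmonic mean of the commuting matrices $(b/\gamma_j)\zeta\zeta^\T+MI$. This mean has eigenvalue $b\|\zeta\|^2/\gamma+O(1)$ along $\zeta$ and $M$ on $\zeta^\perp$. Hence $\hat P=(b/\gamma)\zeta\zeta^\T+O(1)$.

It follows that $W_j=\pi_j\hat PP_j^{-1}=O(1)$ and $W_j\zeta=(\pi_j\gamma_j/\gamma)\zeta+O(1/b)$. Substitution into $\hat e=\sum_jW_je_j$ finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:opt}
Let Assumption~\ref{as:1} hold, let $\max\{p_i^*,q_l\}<p<\infty$, and put $\lambda=1-q_l/p$. There are constants $c_0,c_1,c_2,\dots$ such that
\[
\Phi(k+s,k)^\T\Phi(k+s,k)\leq c_0\lambda^sI+c_s\Ob_i(k,s)\qquad(k\geq0,\ s\geq1).
\]
\end{lemma}

\begin{IEEEproof}
Choose $p'\in(p_i^*,p)$ and $k_1\geq1$ such that $\|P_i^*(t)\|\leq p'$ for $t\geq k_1$. Put $\varepsilon=1/p'-1/p$ and $c_0=(p/q_l)(a_u/\lambda)^{k_1}$. The claim is trivial for $s\leq k_1$. Let $s>k_1$ and $t_1=k+k_1$. Take a trajectory starting at $k$ with $\xi_{k+s}\neq0$, and set $\sigma=\|\xi_k\|^2_{\Ob_i(k,s)}/(r_l\pi_l^s)$.

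If $\sigma>\varepsilon\|\xi_\tau\|^2$ for some $\tau\in[t_1,k+s]$, then $\|\xi_{k+s}\|^2\leq a_u^s\sigma/\varepsilon$. This is the required bound with $c_s=a_u^s/(\varepsilon r_l\pi_l^s)$.

Otherwise, we use the score argument of the Bayesian Cram\'er--Rao bound \cite{VT}. Let $U_t=\sum_{r=t_1}^t\|\xi_r\|^{-2}$ and fix $\tau\in[t_1,k+s]$. Put $d_t=(U_t/U_\tau)\xi_t$ for $t_1\leq t\leq\tau$ and $d_t=0$ for $t<t_1$. Define
\[
u=\sum_{t=t_1}^\tau\big(d_t-A(t-1)d_{t-1}\big)^\T Q(t-1)^{-1}w(t-1)-\sum_{(j,t)\in\mathbb D_i(\tau)}d_t^\T C_j(t)^\T R_j(t)^{-1}v_j(t).
\]
Then $\E[x(t)u]=d_t$ for $t\leq\tau$, and $\E[z_j(t)u]=0$ on $\mathbb D_i(\tau)$. By joint Gaussianity, $u$ is independent of the data of the optimal estimator. Its error $e^*$ at $\tau$ thus satisfies $\E[e^*u]=\xi_\tau$, and so $\|\xi_\tau\|^2\leq p'\E[u^2]$.

We have $d_t-A(t-1)d_{t-1}=\xi_t/(U_\tau\|\xi_t\|^2)$ and $\mathbb D_i(\tau)\subset\mathbb D_i(k+s)$. Hence $\E[u^2]\leq1/(q_lU_\tau)+\sigma$. Together with $\sigma\leq\varepsilon\|\xi_\tau\|^2$, this yields
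\[
\|\xi_\tau\|^2\leq p/(q_lU_\tau)\qquad(t_1\leq\tau\leq k+s).
\]
Since $U_\tau-U_{\tau-1}=\|\xi_\tau\|^{-2}$, it follows that $U_{\tau-1}\leq\lambda U_\tau$. Therefore
\[
\|\xi_{k+s}\|^2\leq(p/q_l)\lambda^{s-k_1}\|\xi_{t_1}\|^2\leq c_0\lambda^s\|\xi_k\|^2.
\]
\end{IEEEproof}

\end{document}
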